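\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\id}{Id}

\title{A short proof of strong convergence and fast rates\\ for a second order system with Tikhonov regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Csetnek and L\'aszl\'o proposed a second order system with vanishing damping and Tikhonov regularization for monotone equations in Hilbert spaces. Their main theorem asserts strong convergence to the zero of minimal norm, together with three convergence rates. We give a short proof, based on an energy which is a sum of two squares and involves neither a solution of the equation nor the Tikhonov curve. It improves all three rates and needs no upper bound on the Tikhonov coefficient. The argument works whenever the product $\alpha\beta$ of the two damping parameters is at least one. This condition is missing from the original statement and cannot be omitted: for $\alpha\beta<1$, a rotation of the plane generates unbounded trajectories. The improved rates carry over to linearly constrained convex optimization.

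\section{Introduction}

Let $\cH$ be a real Hilbert space and let $A:\cH\to\cH$ be monotone and continuous. Suppose that the equation
\begin{equation}\label{ME}\tag{ME}
A(x)=0
\end{equation}
is solvable, and write $x^*$ for its solution of minimal norm. In order to find $x^*$, Csetnek and L\'aszl\'o \cite{CL} introduced the system
\begin{equation}\label{DS}\tag{DS}
\ddot x(t)+\frac{\alpha}{t^q}\dot x(t)+\beta t^q\frac{d}{dt}A(x(t))+\Big(1-\frac{\gamma}{t^s}\Big)A(x(t))+\frac{c}{t^{2q+s}}x(t)=0,\qquad t\ge t_0>0,
\end{equation}
with $\alpha,\beta,\gamma,c,q,s>0$ and $q+s<1$. Let $x_t$ be the zero of $A+ct^{-2q-s}\id$. Their main result \cite[Theorem 1]{CL} states that if
\begin{equation}\label{CLhyp}
\alpha>1\quad\text{and}\quad c<\frac{8\alpha(\alpha-1)\gamma}{\alpha^2\beta^2+8(\alpha-1)\beta},
\end{equation}
then every trajectory converges strongly to $x^*$ and, as $t\to+\infty$,
\begin{equation}\label{CLrates}
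\begin{gathered}
\|x(t)-x_t\|=\cO\big(t^{q+s-1}+t^{-s/2}\big),\qquad
\|A(x(t))\|=\cO\big(t^{s-1-q}+t^{-2q-s/2}\big),\\
\|\dot x(t)\|=\cO\big(t^{s-1}+t^{-q-s/2}\big).
\end{gathered}
\end{equation}
The argument in \cite{CL}, which is the only one we know of, uses an energy with five parts, centred at the moving point $x_t$. It requires the derivative of $t\mapsto x_t$, the tuning of six parameters in Young's inequality, and asymptotic expansions of six coefficient functions.

The statement needs one correction. In \cite{CL}, the discriminant $R_2^2-4R_1R_3$ is computed without the factor $\beta$ in the leading coefficient of $R_3$. Once this factor is restored, the quantity $16(1-\alpha)$, which has to be negative there, becomes $16(1-\alpha\beta)$. We show that the statement itself is false when $\alpha\beta<1$, a case which \eqref{CLhyp} allows. We prove it in all the remaining cases, including the borderline $\alpha\beta=1$.

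We now describe the related systems from which our argument borrows. Bo\c t and Nguyen \cite{BN} study the first order flow
\[
\dot x(t)+A(x(t))+\varepsilon(t)x(t)=0.
\]
They first show that the trajectory is bounded, and then obtain rates by differentiating $\|A(x)+\varepsilon x\|^2=\|\dot x\|^2$. Our energy is a second order counterpart of this quantity. The device of absorbing $\frac{d}{dt}A(x(t))$ into an auxiliary variable goes back, for gradients, to Alvarez, Attouch, Bolte and Redont \cite{AABR}. The inequality $\langle\frac{d}{dt}A(x),\dot x\rangle\ge0$ is a standard tool for Newton-like dynamics, see \cite{AS,BCN,CL}.

Without regularization, the Fast OGDA system of \cite{BCN}, with damping $\alpha/t$, $\alpha>2+q$, and a correction coefficient proportional to $t^q$, gives weak convergence and the rates $\|\dot x(t)\|=o(t^{-1})$ and $\|A(x(t))\|=o(t^{-1-q})$. The slower damping $\alpha/t^q$ is treated in \cite{BHN}, where the product of the two parameters already appears: the assumption there reads $\alpha\beta>2$ in our notation.

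The closest recent work is that of Li and Xiao \cite{LX}, who consider
\[
\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\theta t\frac{d}{dt}A(x(t))+A(x(t))+\frac{c}{t^2}x(t)=0
\]
for the operator of a smooth saddle point problem. They bound $x$ and an auxiliary variable $t\dot x+\theta t^2A(x)+rx$ by a weighted sum of two squares centred at the solution. They then estimate the velocity separately, obtain strong convergence through weak cluster points, and identify the limit of the rescaled residual. Their results do not cover \eqref{DS}. Our auxiliary variable is of the same kind, but we pair it with the velocity instead of the position. A single differential inequality then gives boundedness, strong convergence and all the rates.

This paper contributes the following.
\begin{itemize}
\item For $\alpha\beta\ge1$, and without assuming \eqref{CLhyp}, we give a short proof that $x(t)\to x^*$ and
\[
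\|x(t)-x_t\|=\cO\big(t^{q+s-1}+t^{-s}\big),\qquad \|A(x(t))\|=\cO\big(t^{-2q-s}\big),\qquad \|\dot x(t)\|=\cO\big(t^{-1}\big)
\]
(Theorem \ref{main}). Each of these estimates implies its counterpart in \eqref{CLrates}. The proof completes one square and never differentiates $x_t$.
\item For every choice of parameters with $\alpha\beta<1$ we exhibit a trajectory which violates all three estimates in \eqref{CLrates} (Proposition \ref{counter}).
\item In Section 3 we deduce sharper rates for the primal-dual system of \cite{CL} (Theorem \ref{pd}).
\end{itemize}

\section{Convergence analysis}

The setting of this section is the following.
\begin{mdframed}
\begin{equation*}\tag{DS}
\ddot x(t)+\frac{\alpha}{t^q}\dot x(t)+\beta t^q\frac{d}{dt}A(x(t))+\Big(1-\frac{\gamma}{t^s}\Big)A(x(t))+\frac{c}{t^{2q+s}}x(t)=0,
\end{equation*}
where $\alpha,\beta,\gamma,c,q,s,t_0>0$, $q+s<1$, and $x(t_0),\dot x(t_0)\in\cH$ are arbitrary.
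\end{mdframed}

As in \cite{CL}, a \emph{trajectory} is a map $x:[t_0,+\infty)\to\cH$ such that $x$, $\dot x$ and $A\circ x$ are locally absolutely continuous and \eqref{DS} holds almost everywhere. Applying monotonicity to difference quotients gives
\begin{equation}\label{mono}
\ip{\frac{d}{dt}A(x(t))}{\dot x(t)}\ge0\quad\text{for almost every }t.
\end{equation}

We use one classical fact \cite[Corollary 20.28 and Theorem 23.44]{BC}: if a continuous monotone operator $A:\cH\to\cH$ has a zero, then $A+\varepsilon\id$ has exactly one zero for each $\varepsilon>0$, and this zero converges strongly to $x^*$ as $\varepsilon\downarrow0$. For $\varepsilon=ct^{-2q-s}$ this zero is $x_t$, and $0\le\ip{A(x_t)}{x_t-x^*}=-\varepsilon\ip{x_t}{x_t-x^*}$. Hence
\begin{equation}\label{tik}
\|x_t\|\le\|x^*\|\quad\text{and}\quad\lim_{t\to+\infty}x_t=x^*.
\end{equation}

\begin{theorem}\label{main}
Let $\alpha\beta\ge1$ and let $x$ be a trajectory of \eqref{DS}. Then, as $t\to+\infty$:
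\begin{itemize}
\item[(i)] $\|x(t)-x_t\|=\cO(t^{q+s-1})+\cO(t^{-s})$, and $x(t)$ converges strongly to $x^*$;
\item[(ii)] $\|A(x(t))\|=\cO(t^{-2q-s})$, and in fact $t^{2q+s}A(x(t))$ converges strongly to $-cx^*$;
\item[(iii)] $\|\dot x(t)\|=\cO(t^{-1})$.
\end{itemize}
\end{theorem}

\begin{proof}
We omit the argument $t$. All relations below hold for almost every sufficiently large $t$; in particular $t^s>\gamma$. The letter $C$ stands for positive constants which do not depend on $t$. Put
\[
k=\frac{1-\gamma t^{-s}}{\beta t^q},\qquad
h=\frac{\alpha}{t^q}-k=\frac{\alpha\beta-1+\gamma t^{-s}}{\beta t^q},\qquad
\eta=\frac{c}{t^{2q+s}k},\qquad
\mu=\frac{k}{h+\eta}.
\]
We have $\eta\sim c\beta t^{-q-s}$, and $\alpha\beta\ge1$ gives $h\ge\frac{\gamma}{\beta}t^{-q-s}$. Thus the four functions are positive, $1/\mu\to\alpha\beta-1$, and
\begin{equation}\label{coef}
t\eta\to+\infty,\qquad \eta\le Ch,\qquad \frac1\mu\le C,\qquad \frac{|\dot\eta|}{\eta}+\frac{|\dot\mu|}{\mu}\le\frac Ct.
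\end{equation}
For the last bound, note that $k$, $h$ and the powers of $t$ have logarithmic derivative $\cO(1/t)$, and that this property passes to sums, products and quotients of positive functions.

\medskip\noindent\emph{The energy.} Define
\[
M_t=\beta t^qA+\eta\id,\qquad z=\dot x+M_t(x),\qquad E=\frac12\|\dot x\|^2+\frac\mu2\|z\|^2 .
\]
The last two terms of \eqref{DS} add up to $kM_t(x)=k(z-\dot x)$. Therefore
\[
\ddot x+\beta t^q\frac{d}{dt}A(x)=-h\dot x-kz,
\qquad\text{and so}\qquad
\dot z=(\eta-h)\dot x-kz+e,
\]
where $e=q\beta t^{q-1}A(x)+\dot\eta x$. Take the scalar product of the first identity with $\dot x$ and of the second with $\mu z$. By \eqref{mono} and $k=\mu(h+\eta)$,
\begin{align}
\dot E&\le-h\|\dot x\|^2-\big(k+\mu(h-\eta)\big)\ip{\dot x}{z}-\mu k\|z\|^2+\mu\ip{z}{e}+\frac{\dot\mu}{2}\|z\|^2\notag\\
&=-h\|\dot x+\mu z\|^2-\eta\|\mu z\|^2+\ip{\mu z}{e+\frac{\dot\mu}{2\mu}z}.\label{square}
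\end{align}

\medskip\noindent\emph{The error term.} Let $N=\big(\|\dot x+\mu z\|^2+\|\mu z\|^2\big)^{1/2}$. Then $\|\dot x\|\le2N$ and $\|z\|\le N/\mu\le CN$, whence
\[
E\le CN^2\quad\text{and}\quad\|M_t(x)\|=\|z-\dot x\|\le CN.
\]
The operator $M_t$ is $\eta$-strongly monotone, so $\eta\|x-x_t\|\le\|M_t(x)-M_t(x_t)\|$. From $A(x_t)=-k\eta x_t$ we get $M_t(x_t)=\gamma t^{-s}\eta x_t$. Together with \eqref{tik}, this yields
\begin{equation}\label{dist}
\|x-x_t\|\le\frac{\|M_t(x)\|}{\eta}+\frac{\gamma}{t^{s}}\|x^*\|.
\end{equation}
In particular $\eta\|x\|\le\|M_t(x)\|+2\eta\|x^*\|\le C(N+\eta)$, and hence also $\beta t^q\|A(x)\|=\|M_t(x)-\eta x\|\le C(N+\eta)$. Since $|\dot\eta|\le C\eta/t$, it follows that $\|e\|\le C(N+\eta)/t$.

\medskip\noindent\emph{Conclusion.} Insert this bound and \eqref{coef} into \eqref{square}. For some constant $\delta>0$ we obtain
\[
\dot E\le-3\delta\eta N^2+\frac Ct N^2+\frac{C\eta}{t}N .
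\]
The second term on the right is at most $\delta\eta N^2$, because $t\eta\to+\infty$. The third is at most $\delta\eta N^2+C^2\eta/(4\delta t^2)$. As $E\le CN^2$, there is a constant $\kappa>0$ such that $\dot E\le-2\kappa\eta E+C\eta t^{-2}$. Using $2/t\le\kappa\eta$, we arrive at
\[
\frac{d}{dt}(t^2E)\le\eta\,(C-\kappa t^2E)
\]
almost everywhere on some interval $[t_1,+\infty)$. Thus the locally absolutely continuous function $(t^2E-C/\kappa)\exp\big(\kappa\int_{t_1}^t\eta\big)$ is nonincreasing, and $t^2E$ is bounded. Since $1/\mu\le C$, the norms of $\dot x$, $z$ and $M_t(x)=z-\dot x$ are all $\cO(1/t)$. This proves (iii), and (i) follows from \eqref{dist} and \eqref{tik}. Finally, $q+s<1$ and $t^{q+s}\eta\to c\beta$ give
\[
t^{2q+s}A(x)=\frac{t^{q+s}}{\beta}M_t(x)-\frac{t^{q+s}\eta}{\beta}\,x\longrightarrow-cx^*,
\]
which is (ii).
\end{proof}

The next result plays no part in the proof above. It shows that Theorem \ref{main} covers every choice of parameters for which the statement of \cite{CL} is true.

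\begin{proposition}\label{counter}
Let $\alpha\beta<1$, $\cH=\R^2$ and $A(\xi_1,\xi_2)=(-\xi_2,\xi_1)$, so that $x_t=x^*=0$. Then \eqref{DS} has a trajectory along which $\|x(t)\|$, $\|A(x(t))\|$ and $\|\dot x(t)\|$ all tend to $+\infty$.
\end{proposition}

\begin{proof}
Here \eqref{DS} is a linear differential equation, so data prescribed at any time $T\ge t_0$ determine a smooth trajectory on $[t_0,+\infty)$. Put
\[
\sigma=1-\alpha\beta\in(0,1),\qquad \omega=\frac{1}{\beta t^q},\qquad w=\dot x+\omega^{-1}Ax-\sigma\omega x.
\]
Since $Ax\perp x$ and $\|Ax\|=\|x\|$, we have
\begin{equation}\label{orth}
\|w-\dot x\|^2=(\omega^{-2}+\sigma^2\omega^2)\|x\|^2 .
\end{equation}
Substituting $\alpha t^{-q}=(1-\sigma)\omega$ and $Ax=\omega(w-\dot x)+\sigma\omega^2x$ in \eqref{DS}, we find
\[
\ddot x+\omega^{-1}A\dot x=\omega(\sigma\dot x-w)+e_1,\qquad \dot w=-\omega w+e_2,
\]
where
\[
e_1=\gamma t^{-s}Ax-(ct^{-2q-s}+\sigma\omega^2)x,\qquad e_2=e_1+q\beta t^{q-1}Ax-\sigma\dot\omega x.
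\]
The coefficients of $x$ and $Ax$ in $e_1$ and $e_2$ tend to zero. By \eqref{orth}, therefore, $\|e_1\|+\|e_2\|\le o(1)\,\omega\,(\|\dot x\|+\|w\|)$, where $o(1)$ does not depend on the trajectory. Let $F=\sigma\|\dot x\|^2-\|w\|^2$. As $A\dot x\perp\dot x$,
\begin{align*}
\dot F&=2\omega\big(\sigma^2\|\dot x\|^2-\sigma\ip{\dot x}{w}+\|w\|^2\big)+2\sigma\ip{\dot x}{e_1}-2\ip{w}{e_2}\\
&\ge(1-o(1))\,\omega\big(\sigma^2\|\dot x\|^2+\|w\|^2\big).
\end{align*}
Hence there is $T\ge t_0$ such that every trajectory satisfies $\dot F\ge\frac\sigma2\omega F$ on $[T,+\infty)$.

Choose $x(T)\ne0$, and then $\dot x(T)$ so that $w(T)=0$. By \eqref{orth} we have $F(T)>0$. Consequently, for $t\ge T$,
\[
\|\dot x(t)\|^2\ge F(t)\ge F(T)\exp\left(\frac{\sigma\,(t^{1-q}-T^{1-q})}{2\beta(1-q)}\right),
\]
which grows faster than any power of $t$. Moreover, $F>0$ implies $\|w-\dot x\|\ge(1-\sqrt\sigma)\|\dot x\|$. Now \eqref{orth} shows that $\|Ax\|=\|x\|\to+\infty$.
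\end{proof}

For example, the parameters $\alpha=2$, $\beta=q=s=\frac14$, $\gamma=c=1$ satisfy \eqref{CLhyp}, the upper bound on $c$ being $\frac{64}{9}$, while $\alpha\beta=\frac12$.

\section{Application to linearly constrained convex optimization}

Let $\cG$ be a second real Hilbert space, let $f:\cH\to\R$ be convex and of class $C^2$, let $B:\cH\to\cG$ be linear and bounded, and let $b\in\cG$. The primal-dual solutions of
\[
(P)\qquad\min_{x\in\cH}f(x)\quad\text{subject to}\quad Bx=b
\]
are the zeros of the continuous monotone operator $A(x,y)=(\nabla f(x)+B^*y,\,b-Bx)$ on $\cH\times\cG$. We suppose that one exists and denote by $(x^*,y^*)$ the one of minimal norm. For this operator, \eqref{DS} is the primal-dual system of \cite[Section 3]{CL}:
\begin{mdframed}
\begin{equation}\label{PD}
\begin{cases}
\ddot x+\dfrac{\alpha}{t^q}\dot x+\beta t^q\big(\nabla^2f(x)\dot x+B^*\dot y\big)+\Big(1-\dfrac{\gamma}{t^s}\Big)\big(\nabla f(x)+B^*y\big)+\dfrac{c}{t^{2q+s}}x=0,\\[2ex]
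\ddot y+\dfrac{\alpha}{t^q}\dot y-\beta t^qB\dot x+\Big(1-\dfrac{\gamma}{t^s}\Big)(b-Bx)+\dfrac{c}{t^{2q+s}}y=0,
\end{cases}
\end{equation}
with parameters as in Section 2.
\end{mdframed}

\begin{theorem}\label{pd}
Let $\alpha\beta\ge1$ and let $(x,y)$ be a trajectory of \eqref{PD}. Then, as $t\to+\infty$:
\begin{itemize}
\item[(i)] $(x(t),y(t))$ converges strongly to $(x^*,y^*)$;
\item[(ii)] $\|\nabla f(x(t))+B^*y(t)\|+\|Bx(t)-b\|=\cO(t^{-2q-s})$;
\item[(iii)] $\|\dot x(t)\|+\|\dot y(t)\|=\cO(t^{-1})$;
\item[(iv)] $|f(x(t))-f(x^*)|=\cO(t^{-2q-s})$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{main}, applied in $\cH\times\cG$, gives (i)--(iii). For (iv) we argue as in \cite{CL}. Convexity and the relations $\nabla f(x^*)=-B^*y^*$ and $Bx^*=b$ yield
\[
-\ip{y^*}{Bx-b}\le f(x)-f(x^*)\le\ip{\nabla f(x)+B^*y}{x-x^*}-\ip{y}{Bx-b}.
\]
Both bounds are $\cO(t^{-2q-s})$ by (i) and (ii).
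\end{proof}

\begin{remark}
By Theorem \ref{main}(ii), the residual has exact order $t^{-2q-s}$ whenever the minimal norm zero is not the origin. For any fixed $q\in(0,1)$, the exponent $2q+s$ tends to $1+q$ as $s\uparrow1-q$. This limit is the exponent obtained in \cite{BCN} without regularization, where the convergence of the trajectory is weak. The best exponent that \eqref{CLrates} provides is the smaller number $(1+5q)/3$.
\end{remark}

\end{document}
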